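\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\tV}{\widetilde V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}

\title{The Statistical and Computational Cost of Outliers\\ in the Degree-Corrected Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many inliers are misclassified when $m$ adversarial outliers are added to a degree-corrected block model with two communities. For arbitrary degree parameters, the minimax error is that of the outlier-free model with its $\Theta(m)$ heaviest nodes deleted, up to an additive $O(m)$ and with the sharp constant in the exponent. We then give evidence that efficient algorithms cannot attain it. Suppose that $n^{1/\kappa}$ hubs carry most of the edges, that the other nodes have degree of order $d$, and that the outliers number a small fraction of the hubs. The optimal error fraction is exponentially small in $d$. In polynomial time it is $\Theta(d^{-\ell})$ when $\ell<\kappa<\ell+\frac12$ for an integer $\ell\ge1$, and we determine it within a factor $\sqrt d$ for all other non-integer $\kappa>1$. The algorithm is unconditional. The lower bound assumes the conjectured hardness of planted constraint satisfaction. The gap disappears if either the outliers or the degree heterogeneity is removed. For Pareto degrees it occurs when the shape parameter is below one, while above one any $o(n)$ outliers leave the error exponent unchanged.
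\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is the standard setting for proving guarantees about network clustering. Two of its extensions address features that real networks have and the basic model lacks.
\begin{itemize}
\item \textbf{Heterogeneous degrees.} The degree-corrected model (DCSBM) \cite{KN} gives each node its own weight. Under conditions on these weights, Gao, Ma, Zhang and Zhou \cite{GMZZ} showed that the minimax error is exponentially small in the degrees and is attained in polynomial time.
\item \textbf{Arbitrary outliers.} Cai and Li \cite{CL} added $m$ nodes with adversarial edges to the SBM and proved exact recovery by a semidefinite program. Liu and Moitra \cite{LM} attained the optimal exponential rate in polynomial time at the price of $O(m)$ further errors; see also \cite{DHLSS}. For corrupted edges, see \cite{MMV} and the recent optimal algorithm of \cite{HHMRS}.
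\end{itemize}
Thus, for two communities, neither feature alone separates efficient estimators from optimal ones.

Qian, Chen and Minca \cite{QCM} combined the two features. They proved that a penalized modularity relaxation recovers the inliers exactly, provided, among other conditions, that $m$ is below the smallest expected degree. They also suggested that heavy-tailed degrees may make outliers more powerful, since an outlier of large degree can pass for a legitimate hub. Their theorem cannot test this suggestion, because in its regime all the outliers together cannot outvote the neighbors of even one inlier. This paper asks what happens beyond that regime, and whether the combination of the two features is harder than each one separately.

\subsection{Our Contributions}

(1) \emph{The statistical cost.} For every sequence of weights we bound the minimax error from both sides (Theorem~\ref{thm:minimax}). The outliers can cancel the information carried by the $m$ heaviest nodes. Up to a constant factor in $m$ and $O(m)$ further errors, they can do nothing more. No condition is placed on the spread of the weights.

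(2) \emph{The computational cost.} Our main result, Theorem~\ref{thm:gap}, concerns networks dominated by hubs. There a vanishing fraction of outliers changes the polynomial-time error from exponential to polynomial in the degree, while the minimax error stays exponential. The power is set by the number of hubs. Our upper and lower bounds on it match on infinitely many intervals of this parameter. The lower bound is a reduction from planted constraint satisfaction, and so is conditional. To our knowledge, no statistical--computational gap was known for this model.

(3) \emph{Pareto degrees.} For the weight distribution used in the experiments of \cite{QCM}, the two behaviors are separated by the shape parameter $1$ (Corollary~\ref{cor:pareto}).

We treat two communities with a fixed ratio of edge densities. Our bounds carry an additive $O(m)$, so they do not replace the exact recovery theorem of \cite{QCM}.

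Several ingredients have precedents. Reweighting nodes of high degree appears in \cite{LLV}, and initialization through the cut norm in \cite{GV}. Our exhaustive criterion and our removal variables are close to the stability property and the boosting program of \cite{LM}. Certifying higher moments by sums of squares comes from robust statistics \cite{HL,KSS}, as does the use of moment matching to build hard instances \cite{DKS}. The main new step is a reduction that matches moments while keeping the law of the inlier graph \emph{exactly} equal to the DCSBM.

\subsection{Notation}

For a vector $\theta$, a set $S$ and a vector $v$, write $\theta(S)=\sum_{i\in S}\theta_i$ and $\theta(v)=\sum_i\theta_iv_i$. Let $\|M\|_{\infty\to1}$ be the maximum of $u^TMv$ over vectors with entries in $[-1,1]$. Ties are broken arbitrarily. The letters $c,C$ denote positive constants that may change from line to line; each theorem says what they depend on. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

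\section{Problem Setup}\label{sec:setup}

Fix $0<q<p\le1$ and put
\[
\bar p=\frac{p+q}2,\qquad \rho=\frac{p-q}{p+q},\qquad L=\frac pq,\qquad J=\frac{(\sqrt p-\sqrt q)^2}{2}.
\]
There is a set $I$ of $n\ge2$ inliers, with weights $\theta_i\in(0,1]$ and independent uniform labels $z_i\in\{\pm1\}$. Distinct inliers are joined independently with probability
\[
P_{ij}=\bar p\,\theta_i\theta_j(1+\rho z_iz_j),
\]
which is $p\theta_i\theta_j$ within a community and $q\theta_i\theta_j$ across. An adversary sees the weights, labels and edges. It adds a set $O$ of at most $m$ outliers and chooses all their edges. The $N=n+|O|$ nodes are then shuffled at random, and we observe the adjacency matrix $A$, which has zero diagonal. For a labeling $y\in\{\pm1\}^N$, let
\[
\cE(y)=\{i\in I:y_i\ne z_i\},\qquad \err(y)=\min\{|\cE(y)|,|\cE(-y)|\}.
\]
The minimax risk $R(\theta,m)$ is the infimum over estimators of the supremum over adversaries of $\E\err$. Here the estimator may know $m$ and the unordered list of weights.

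\paragraph{Hub networks.}
Fix $\kappa>1$, $\Lambda\ge L$ and $d\ge1$, and let $h=\lfloor n^{1/\kappa}\rfloor$. Let $\tau=\tau_n\le n^{O(1)}$ and $u=u_n$ satisfy
\[
u\tau h=d,\qquad nu=o(\tau h).
\]
A \emph{hub network} has between $h$ and $2h$ \emph{hubs}, with weights in $[\tau,\Lambda\tau]$. The other inliers are \emph{ordinary} and have weights in $[u,\Lambda u]$. An ordinary node thus has expected degree of order $d$, and nearly all of its neighbors are hubs. Estimators know these parameters but not the individual weights.

For $\kappa<2$ we can take $\tau=1/\Lambda$, which keeps all weights in $(0,1]$. For $\kappa\ge2$ the hub weights must exceed one. Whenever $\Lambda\tau>1$ we use the original multigraph form of the model \cite{KN}, in which $A_{ij}$ is Poisson with mean $P_{ij}$. Running times are measured in the number of nodes and edges.

\paragraph{Pareto networks.}
Here $\theta_i=\min(1,uX_i)$, where the $X_i$ are independent and $\Prob(X_i>x)=x^{-\alpha}$ for $x\ge1$. The scale $u=u_n$ is determined by $nu\,\E\theta_i=d$, for a fixed $d>1$.

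\medskip
In both families, the \emph{asymptotic error} of an estimator is $\limsup_{n}\sup\E\err/n$. The supremum is over adversaries, and for hub networks also over the weights.

\section{Algorithms}\label{sec:alg}

Our three estimators share two initial steps. They use a tuning parameter $\Delta>0$ and a sufficiently small constant $\xi>0$.

\paragraph{Capping.}
For $w\in(0,1]^N$ let $W_{ij}=w_iw_jA_{ij}$ and $D_i=\sum_jW_{ij}$. Start from $w=\mathbf 1$. If some $D_i>(1+2\xi)\Delta$, divide $w_i$ by $1+\xi$. If some $w_i<1$ has $D_i<(1-\xi)\Delta$, multiply $w_i$ by $1+\xi$. Each move lowers the nonnegative potential $\frac12w^TAw-\Delta\sum_i\log w_i$ by at least $\xi^2\Delta/2$. So the process stops, in polynomial time if $\Delta\ge1$, and then
\begin{equation}\label{eq:cap}
D_i\le(1+2\xi)\Delta\ \text{ for all }i,\qquad D_i\ge(1-\xi)\Delta\ \text{ whenever }w_i<1.
\end{equation}

\paragraph{Initial labels.}
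Form the modularity matrix $W^\circ=W-DD^T/\|D\|_1$. The deterministic polynomial-time algorithm of Alon and Naor \cite{AN} finds a sign vector $v$ with $\|W^\circ v\|_1\ge c\|W^\circ\|_{\infty\to1}$, for an absolute constant $c$. Put $y^0=\sign(W^\circ v)$.

\paragraph{The voting estimator} applies $y\mapsto\sign(Wy)$ to $y^0$ a total of $\lceil\log_2N\rceil$ times.

\paragraph{The exhaustive estimator} looks for a labeling that no $m$ nodes can overturn. Among pairs $(y,S')$ with $|S'|\le m$ and $\sum_{i:y_i\ne y_i^0}D_i\le\sqrt\xi\,\|D\|_1$, it minimizes
\begin{equation}\label{eq:exh}
\max_{|S|\le m}\ \#\Big\{i:\ y_i\sum_{j\notin S\cup S'}A_{ij}w_jy_j\le0\Big\}
\end{equation}
and returns $y$. This takes exponential time.

\paragraph{The moment estimator} is designed for hub networks. It replaces the maximum over $S$ by a convex relaxation. Let $H=\{j:D_j\ge\bar p\tau^2h/2\}$ be the set of apparent hubs, and fix an integer $\ell\ge1$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2\ell$ in $v\in\{\pm1\}^H$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le\ell$. For a matrix $X$ with rows $X_i\in\mathbb R^H$, define
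\[
\cN(X)=\max_{\pE}\ \sum_i\pE\langle X_i,v\rangle^{2\ell}.
\]
This is a semidefinite program of polynomial size. The function $\cN$ is convex, because the second derivative of each term in a direction $X'$ is a positive multiple of $\pE(\langle X_i,v\rangle^{\ell-1}\langle X'_i,v\rangle)^2$. With $\gamma=\sqrt\xi$, use the ellipsoid method to solve, to additive accuracy one,
\begin{equation}\label{eq:prog}
\begin{aligned}
&\min_{x,Y,M}&&\cN(Y-M)\\
&\text{subject to}&&x\in[0,1]^N,\quad \|x\|_1\le\gamma h,\\
&&&(1-x_i-x_j)A_{ij}\le Y_{ij}\le A_{ij},\quad 0\le M_{ij}\le\Lambda^2d/h\qquad(i\notin H,\ j\in H).
\end{aligned}
\end{equation}
Give each $i\notin H$ the label $\sign(\sum_{j\in H}Y_{ij}y^0_j)$, and keep $y^0$ on $H$.

\section{Theoretical Guarantees}

\subsection{Additional Notation and Preliminary Facts}

Let $V_s$ be the total weight that remains after the $\lfloor s\rfloor$ heaviest inliers are deleted. Given $\Delta$, let $t>0$ be the unique solution of $\bar p\,t\sum_{i\in I}\min(\theta_i,t)=\Delta$. We use the following quantities.
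\begin{itemize}
\item $\tth_i=\min(\theta_i,t)$ is the capped weight, and $\tV=\tth(I)$. We set $\tth=0$ on $O$.
\item $\nu=\tV/t$ is the effective number of nodes that carry the capped weight.
\item $d_i=\theta_i\tV$ and $f_i=\bar p\,\tth_i\tV$.
\end{itemize}
Then $f_i\le\Delta$ and $\sum_if_i=\bar p\tV^2=\nu\Delta$. At most $\nu$ weights exceed $t$, so $\tV\ge V_\nu$. As $\Delta$ varies, $\nu$ takes every value in $(0,n]$.

\subsection{The Statistical Limit}

\begin{theorem}\label{thm:minimax}
For every $\eta\in(0,1)$ there are $c,C$, depending only on $p,q,\eta$, such that for all $\theta\in(0,1]^n$ and all $m\ge C\log n$,
\[
c\Big(m+\sum_{i}e^{-(1+\eta)J\theta_iV_{m/2}}\Big)\ \le\ m+R(\theta,m)\ \le\ C\Big(m+\sum_{i}e^{-(1-\eta)J\theta_iV_{Cm}}\Big).
\]
\end{theorem}

With $V_0$ in both exponents, the sums are the outlier-free rate of \cite{GMZZ}. The upper bound comes from the following result.

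\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there are $\xi,C$, depending only on $p,q,\eta$, such that if $\nu\ge C\max(m,\log n)$, then the exhaustive estimator satisfies
\[
\E\err\le C\Big(\nu+\sum_ie^{-(1-\eta)Jd_i}\Big).
\]
The voting estimator satisfies the same bound with the additional term $Cmt/\min_i\theta_i$. Both statements also hold in the Poisson model if $t\ge\max_i\theta_i$.
\end{theorem}

\subsection{The Polynomial-Time Limit}

We first state the hardness assumption. Let $\Gamma$ be a finite abelian group, $\cD$ a law on $\Gamma^b$, and $x\in\Gamma^m$ a hidden assignment. A \emph{planted constraint} is a list $(j_1,x_{j_1}+e_1),\dots,(j_b,x_{j_b}+e_b)$, where $j_1,\dots,j_b$ are distinct uniform indices and $e\sim\cD$. In a \emph{uniform constraint}, $e$ is uniform. The law $\cD$ is \emph{$k$-wise uniform} if any $k$ of its coordinates are jointly uniform.

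\begin{conjecture}[Planted constraint satisfaction]\label{conj}
Fix $\Gamma$, $k\ge2$, $c>0$ and a $k$-wise uniform law $\cD$ of full support. Given $m^{(k+1)/2-c}$ independent constraints, no randomized polynomial-time algorithm decides whether they are planted or uniform with success probability $2/3$ for all large $m$ and all $x$.
\end{conjecture}

The Boolean case $\Gamma=\mathbb Z_2$ follows from Conjecture~1.5 of Feldman, Perkins and Vempala \cite{FPV}, who prove a corresponding lower bound for statistical algorithms. Full support rules out Gaussian elimination. The statement for larger alphabets is the direct extension. It is supported by the sum-of-squares lower bounds for refutation in \cite{KMOW}, which give the same threshold over every alphabet.

\begin{theorem}\label{thm:gap}
Consider hub networks with $m=\lfloor\varepsilon h\rfloor$, where $0<\varepsilon\le\varepsilon_0(p,q,\Lambda)$ is fixed. Take $\Delta=3\bar p\Lambda^2\tau^2h$, and let $\ell$ be the largest integer smaller than $\kappa$. The following hold with constants that do not depend on $d$.
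\begin{enumerate}
\item[(a)] The exhaustive estimator has asymptotic error at most $Ce^{-Jd/2}$.
\item[(b)] The moment estimator runs in polynomial time and has asymptotic error at most $Cd^{-\ell}$.
\item[(c)] Under Conjecture~\ref{conj}, every polynomial-time estimator has asymptotic error at least $c\,d^{-\lfloor2\kappa\rfloor/2}$. Under the Boolean case alone, it has asymptotic error at least $c\,d^{-C}$.
\end{enumerate}
\end{theorem}

Three special cases help in reading the theorem.
\begin{itemize}
\item For $\ell<\kappa<\ell+\frac12$, parts (b) and (c) match. For example, with $n^{3/4}$ hubs the best polynomial-time error is $\Theta(1/d)$. A factor $\sqrt d$ remains open for the other non-integer $\kappa$, and a factor $d$ for integer $\kappa$.
\item Without outliers, the voting estimator attains the bound in (a), by Theorem~\ref{thm:upper}.
\item With equal weights and degrees of order $d$, the algorithm of \cite{LM} attains an exponentially small error against any $o(n)$ outliers.
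\end{itemize}

\begin{corollary}\label{cor:pareto}
For Pareto networks the following hold, with constants that do not depend on $d$.
\begin{enumerate}
\item[(a)] Let $\alpha>1$, $m=o(n)$ and $\eta\in(0,1)$. For a suitable $\Delta$, the voting estimator has asymptotic error at most $C\,\E e^{-(1-\eta)JdX_1}$. Every estimator has asymptotic error at least $c\,\E e^{-(1+\eta)JdX_1}$, even when $m=0$.
\item[(b)] Let $\alpha<1$ and $m=\lfloor\varepsilon nu^\alpha\rfloor=n^{1/(1+\alpha)+o(1)}$, with $\varepsilon>0$ small and fixed. For a suitable $\Delta$, the exhaustive estimator has asymptotic error at most $Ce^{-Jd/2}$. Under Conjecture~\ref{conj}, every polynomial-time estimator has asymptotic error at least $c\,d^{-C}$.
\end{enumerate}
\end{corollary}

\section{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:upper}}

\subsection{Roadmap of the Proof}

Step 1 shows that capping finds the weights $\tth$ approximately, whatever the outliers do. Step 2 shows that $y^0$ is correct on most of the capped weight. Step 3 turns this into an exponential bound, which proves Theorem~\ref{thm:upper}. We conclude with the lower bound, in which the adversary clones the heaviest nodes.

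Let $K$ be a constant that is large in terms of $\xi$. If $\nu>n/4$, Theorem~\ref{thm:upper} is trivial. Suppose $\nu\le n/4$ and $\tV^2<Kn$. Then half of the inliers have $\tth_i\tV\le2K$, so a quarter have $d_i\le2K$, and the theorem is again trivial. We may therefore assume
\begin{equation}\label{eq:standing}
\tV^2\ge Kn,\qquad m\le\xi\nu,\qquad \nu\ge2\xi^{-2}\log n.
\end{equation}
In Steps 1 and 2 the constants $C$ do not depend on $\xi$.

Define $P$ on all of $I\times I$ by the formula of Section~\ref{sec:setup}. With probability at least $1-3/n$,
\begin{gather}
\Big|\sum_{i\in I}\tth_iz_i\Big|\le\xi\tV,\label{eq:balance}\\
|a^T(A-P)v|\le\xi\big(\theta(a)\theta(v)+\tV^2\big)\quad\text{for all }a,v\in[0,1]^I.\label{eq:cut}
\end{gather}
Indeed, \eqref{eq:balance} follows from Hoeffding's inequality, since $\sum_i\tth_i^2\le\tV^2/\nu$. In \eqref{eq:cut}, the diagonal contributes at most $\sum_i\theta_i^2\le\max(n,\tV^2/\nu)\le\xi\tV^2/2$. For fixed $0$--$1$ vectors, Bernstein's inequality bounds the rest by half of the right side, except with probability $2e^{-c\xi^2\tV^2}$. Take a union bound over the $4^n$ pairs. General vectors follow by averaging over independent random roundings of $a$ and $v$.

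The failure event adds at most $3$ to $\E\err$, so we work on \eqref{eq:balance} and \eqref{eq:cut}.

\subsection{Step 1: The Capped Graph}

Let $\widetilde P_{ij}=\bar p\,\tth_i\tth_j(1+\rho z_iz_j)$, extended by zero to the outliers.

\begin{lemma}\label{lem:cap}
We have
\[
\sum_{i\in I}|w_i\theta_i-\tth_i|\le C\xi\tV,\qquad \|W-\widetilde P\|_{\infty\to1}\le C\xi\tV^2,\qquad\|D-f\|_1\le C\xi\tV^2,
\]
and at most $3\nu$ nodes have $w_i<1$.
\end{lemma}

\begin{proof}
For $i\in I$ put $x_i=w_i\theta_i/\tth_i$ and $\pi_i=\tth_i/\tV$. Let
\[
X_\pm=2\sum_{i:z_i=\pm1}\pi_ix_i,\qquad b_\pm=\frac{pX_\pm+qX_\mp}{p+q}.
\]
By symmetry assume $X_+\ge X_-$, so that $X_-\le b_-\le b_+\le X_+\le2b_+$. A direct computation gives $w_i\sum_{j\in I}P_{ij}w_j=f_ix_ib_{z_i}$. Write $D_i/f_i=x_ib_{z_i}+e_i$. The outliers have total weighted degree at most $2m\Delta\le2\xi\tV^2$. Apply \eqref{eq:cut} with $v=w$, and with $a$ equal to $w$ restricted to the rows where $(A-P)w$ has a given sign. This yields
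\begin{equation}\label{eq:e}
\sum_i\pi_i|e_i|\le C\xi(1+X_+^2).
\end{equation}
If $x_i>1$, then $\theta_i>t$ and $f_i=\Delta$. If $x_i<1$, then $w_i<1$. So \eqref{eq:cap} gives
\begin{equation}\label{eq:mono}
x_i>1\ \Rightarrow\ x_ib_{z_i}\le1+2\xi+|e_i|,\qquad x_i<1\ \Rightarrow\ x_ib_{z_i}\ge1-\xi-|e_i|.
\end{equation}

Suppose $b_+\ge1$. Then $x_i\le1+(2\xi+|e_i|)/b_+$ whenever $z_i=1$. Summing and using \eqref{eq:balance}, \eqref{eq:e} and $1\le X_+\le 2b_+$, we get $X_+\le1+C\xi X_+$. Hence $b_+\le1+C\xi$ in every case. It follows that $X_+\le3$ and $\sum_i\pi_i|e_i|\le C\xi$.

Suppose next that $b_-\le1$. Then $x_i\ge1-\xi-|e_i|$ whenever $z_i=-1$, so $b_-\ge X_-\ge1-C\xi$. We have shown that $|b_\pm-1|\le C\xi$. Now \eqref{eq:mono} gives $|x_i-1|\le C(\xi+|e_i|)$, which is the first claim.

For the second claim, discard the outlier rows and columns of $W$. Replace $A$ by $P$ using \eqref{eq:cut}, and then replace $w_i\theta_i$ by $\tth_i$. Each of these changes costs at most $C\xi\tV^2$. The third claim follows from $D=W\mathbf 1$ and \eqref{eq:balance}. It gives $\|D\|_1\le2\nu\Delta$, and \eqref{eq:cap} then gives the last claim.
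\end{proof}

\subsection{Step 2: The Initial Labels}

Let $\zeta_i=\tth_iz_i$, so that $\|\zeta\|_1=\tV$ and $\widetilde P=ff^T/\|f\|_1+\bar p\rho\,\zeta\zeta^T$. Lemma~\ref{lem:cap} gives
\[
\|W^\circ-\bar p\rho\,\zeta\zeta^T\|_{\infty\to1}\le C\xi\tV^2.
\]
The Alon--Naor vector therefore has $|\langle\zeta,v\rangle|\ge c\tV$. Replacing $z$ by $-z$ if necessary, assume that this inner product is positive. Each $i\in\cE(y^0)$ contributes at least $c\tV\tth_i$ to $\|W^\circ v-\bar p\rho\langle\zeta,v\rangle\zeta\|_1$. Hence
\begin{equation}\label{eq:init}
\tth(\cE(y^0))\le C\xi\tV.
\end{equation}

Call $y$ \emph{close} if $\tth(\cE(y))\le\xi^{1/3}\tV$. A close $y$ satisfies $z_i(\widetilde Py)_i\ge\rho f_i/2$ for every inlier $i$, by \eqref{eq:balance}. Since $\|Wy-\widetilde Py\|_1\le C\xi\tV^2$, the labeling $\sign(Wy)$ is also close. So all iterates of the voting estimator are close.

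By \eqref{eq:init} and the bound on $\|D-f\|_1$, every labeling allowed in \eqref{eq:exh} is close. For the same reason, the labeling equal to $z$ on $I$ and to $y^0$ on $O$ is allowed.

\subsection{Step 3: The Exponential Bound}

Let $v^*_j=z_j\tth_j/\theta_j$ be the ideal vote of inlier $j$. The next lemma, proved in Appendix~\ref{app:vote}, controls all nearby vote vectors at once.

\begin{lemma}\label{lem:vote}
There are $\eta',\gamma_0>0$, depending only on $p,q,\eta$, with the following property. Given labels that satisfy \eqref{eq:balance}, there is a random variable $Z\ge0$ with $\E Z\le C(\nu+\sum_ie^{-(1-\eta)Jd_i})$ such that every $v\in[-1,1]^I$ with $\sum_j\theta_j|v_j-v_j^*|\le\gamma_0\tV$ satisfies
\[
\#\Big\{i\in I:z_i\sum_{j\in I}A_{ij}v_j\le\eta'd_i\Big\}\le\tfrac14\|v-v^*\|_1+Z.
\]
\end{lemma}

Let $y$ be close, let $|S|\le2m$, and take $v_j=w_jy_j\mathbf 1\{j\notin S\}$. By Lemma~\ref{lem:cap},
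\[
\sum_j\theta_j|v_j-v^*_j|\le C\xi\tV+2\xi^{1/3}\tV+2mt\le\gamma_0\tV
\]
when $\xi$ is small. Moreover $v_j=v_j^*$ outside $\cE(y)$ and at most $4\nu+2m$ other nodes. Therefore
\begin{equation}\label{eq:key}
\#\Big\{i\in I:z_i\sum_{j\in I\setminus S}A_{ij}w_jy_j\le\eta'd_i\Big\}\le\tfrac12|\cE(y)|+C\nu+Z.
\end{equation}

\emph{The exhaustive estimator.} By \eqref{eq:key}, the true labels with $S'=O$ have objective value at most $C\nu+Z$. So does the minimizer $(y,S')$. Take $S=O$ in \eqref{eq:exh}. Each $i\in\cE(y)$ is counted either there or in \eqref{eq:key} applied to $S'$. Thus $|\cE(y)|\le\frac12|\cE(y)|+C\nu+2Z$, as required.

\emph{The voting estimator.} Consider an inlier that is mislabeled by $\sign(Wy)$ and is not counted in \eqref{eq:key} with $S=\emptyset$. It has either $w_i<1$ or $\sum_{j\in O}W_{ij}\ge\eta'd_i$. There are at most $3\nu$ nodes of the first kind. There are at most $2m\Delta/(\eta'\min_id_i)\le Cmt/\min_i\theta_i$ of the second. So
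\[
|\cE(\sign(Wy))|\le\tfrac12|\cE(y)|+C\nu+Z+Cmt/\min_i\theta_i.
\]
Iterating and taking expectations proves Theorem~\ref{thm:upper}. \qed

\subsection{Concluding the Proof}

For the upper bound in Theorem~\ref{thm:minimax}, choose $\Delta$ so that $\nu=Cm$ and use $\tV\ge V_\nu$. If $Cm>n$, there is nothing to prove.

For the lower bound, order the weights decreasingly. We may assume $n'=n-m\ge2$. Let $G'$ be the graph on $I'=\{m+1,\dots,n\}$. The adversary draws $z'$ from the posterior law of the labels of $I'$ given $G'$. It adds $m$ outliers with weights $\theta_1,\dots,\theta_m$ and fresh uniform labels. It joins them to each other and to $I'$ according to the model, using $z'$ as the labels of $I'$. They get no edges to the first $m$ inliers.

Given $G'$, the labels $z|_{I'}$ together with the true heavy nodes, and the labels $z'$ together with the outliers, are independent and identically distributed. After shuffling, any estimator therefore has the same expected distance on $I'$ from $z$ as from $z'$, where distance is taken up to a global sign. By the triangle inequality, $2R(\theta,m)\ge\E\operatorname{dist}(z,z')$. Also
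\[
\operatorname{dist}(z,z')\ge\frac1{2n'}\sum_{i\ne j}\mathbf 1\{z_iz_j\ne z_i'z_j'\},
\]
because $\min(x,n'-x)\ge x(n'-x)/n'$. Let $r_i$ be the Bayes error for $z_i$ given $G'$ and all other labels. The product $z_i'z_j'z_j$ is a randomized guess for $z_i$ from these data, so it errs with probability at least $r_i$. Hence $R(\theta,m)\ge\frac18\sum_{i>m}r_i$.

Suppose $\theta_i\theta_{m+1}\le c_0$, for a small constant $c_0$. Let $\Prob_\pm$ be the two product laws of $(z_j,A_{ij})_{j\in I'\setminus\{i\}}$, and let $T$ be their log-likelihood ratio. Then $r_i=\frac12B\,\E_*e^{-|T|/2}$, where $B=\sum\sqrt{\Prob_+\Prob_-}$ and $\E_*$ refers to the law $\sqrt{\Prob_+\Prob_-}/B$. With $x=\theta_i\theta_j$, the $j$th factor of $B$ is
\[
x\sqrt{pq}+\sqrt{(1-px)(1-qx)}\ge e^{-Jx-Cx^2}.
\]
Under $\E_*$ the summands of $T$ are independent and symmetric, and the $j$th has variance at most $Cx$. Jensen's inequality gives $r_i\ge\frac12\exp(-(J+Cc_0)\theta_iV_m-C\sqrt{\theta_iV_m})$. So for every $m\le n-2$, including $m=0$,
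\begin{equation}\label{eq:lower}
R(\theta,m)\ge c\sum_{i>m:\ \theta_i\theta_{m+1}\le c_0}e^{-(1+\eta)J\theta_iV_m}.
\end{equation}
If instead $\theta_i\theta_{m+1}>c_0$, then $J\theta_iV_{m/2}\ge Jc_0m/2\ge\log n$. These indices and the indices $i\le m$ contribute at most $m+1$ to the left sum in Theorem~\ref{thm:minimax}. As $V_{m/2}\ge V_m$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:pareto}}

\subsection{Roadmap of the Proof}

Step 1 proves the two upper bounds. The lower bound starts from a coincidence caused by degree correction. Compare a \emph{light} node, of weight $\vartheta$ and label $-1$, with a \emph{heavy} node, of weight $L\vartheta$ and label $+1$. They have the same edge probabilities to every negative node, and the heavy node has more edges to positive nodes. So outliers that pose as positive hubs can disguise a light node as a heavy one.

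Step 2 shows that a polynomially small fraction of the light nodes can be disguised without revealing the outliers through moments of order up to $k$. Step 3 builds such a graph from planted constraints, with the hidden assignment saying which hubs are outliers. In Step 4, an accurate clustering finds the disguised nodes, and their edges reveal the assignment.

\subsection{Step 1: The Upper Bounds}

For large $n$ we have $\tau h\le V_0\le3\Lambda\tau h$. The chosen $\Delta$ then gives $\Lambda\tau\le t\le3\Lambda^2\tau$. Hence $\tth=\theta$, $d_i\ge d$ and $h/(3\Lambda^2)\le\nu\le3h$. Part (a) is now Theorem~\ref{thm:upper} with $\eta=1/2$.

For part (b), note that $\tV^2\ge nd\cdot\tau h/(nu)$, so \eqref{eq:standing} holds when $\varepsilon$ is small and $n$ is large. Let $H^*$ be the set of hubs. We have $f_j\ge\bar p\tau^2h$ for hubs and $f_j=o(\tau^2h)$ for ordinary nodes. By Lemma~\ref{lem:cap} and \eqref{eq:init}, the set
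\[
S=O\cup(H\mathbin{\triangle}H^*)\cup(H^*\cap\cE(y^0))
\]
has size at most $C\xi h\le\gamma h$. Let $\Xi$ be the block of $A-P$ with ordinary rows and hub columns. The following lemma is proved in Appendix~\ref{app:cert}.

\begin{lemma}\label{lem:cert}
If $\ell<\kappa$, then $\cN(\Xi)\le Cnd^\ell$ with high probability.
\end{lemma}

A feasible point of \eqref{eq:prog} is given by $x=\mathbf 1_S$, with $(Y_{ij},M_{ij})=(A_{ij},P_{ij})$ for $i,j\notin S$ and $(0,0)$ otherwise. For this point, $Y-M$ is a submatrix of $\Xi$ padded with zeros. Deleting a row does not increase $\cN$. Nor does zeroing a column, since $\cN$ is convex and is unchanged when a column changes sign. So the computed solution $(x,Y,M)$ has $\cN(Y-M)\le Cnd^\ell$.

For any matrix $X$ and any $v$ with entries in $[-1,1]$, we have $\sum_i\langle X_i,v\rangle^{2\ell}\le\cN(X)$. So at most $\cN(X)/(\gamma d)^{2\ell}$ rows have $|\langle X_i,v\rangle|>\gamma d$. Discard these rows in five cases: $X=\Xi$ with $v=\mathbf 1$, $z$, $x$ or $\mathbf 1_S$, and $X=Y-M$ with $v_j=y^0_j\mathbf 1\{j\in S\}$. Also discard $S\cup H$ and the at most $h$ nodes with $x_i>\gamma$. In total we have discarded at most $Cnd^{-\ell}+O(h)$ nodes.

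Let $i$ be a remaining node; it is ordinary. Since $H\setminus S=H^*\setminus S$ and $y^0=z$ on this set,
\[
\Big|\sum_{j\in H}Y_{ij}y^0_j-\sum_{j\in H^*}A_{ij}z_j\Big|
\le\sum_{j\in H^*}A_{ij}\big(x_i+x_j+\mathbf 1\{j\in S\}\big)+\Big|\sum_{j\in H\cap S}Y_{ij}y_j^0\Big|\le 9\Lambda^2\gamma d.
\]
With high probability $\sum_{j\in H^*}\theta_jz_j=o(\tau h)$, and then $z_i\sum_{j\in H^*}A_{ij}z_j\ge\bar p\rho d/2-\gamma d$. For small $\gamma$, node $i$ is therefore labeled correctly. This proves (b).

\subsection{Step 2: Matching Moments}

Fix integers $Q\ge2$, $k\ge2$ and $s\ge k+1$. Let $B_b$ be the binomial law with $b$ trials and success probability $1-1/Q$; thus $B_0$ is the point mass at zero. Let $\Pi(a,b)$ be the joint law of $b\sim\operatorname{Poisson}(Qs^2)$ and $a\sim B_b$. Below, $b$ will count the edges that a node sends to apparent hubs, and $a$ those that reach true hubs. Put
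\[
U=(Q-1)s^2+\{1,\dots,s\},\qquad U'=Qs^2+\{1,\dots,s\}.
\]

\begin{lemma}\label{lem:match}
Let $\delta=c_kQ^{-1/2}(Qs)^{-k}$, with $c_k>0$ small in terms of $k$. There is a function $g$ supported on $U\times U'$ such that
\begin{enumerate}
\item[(i)] $|g|\le\Pi/4$;
\item[(ii)] $\sum_bg(a,b)=0$ for every $a$;
\item[(iii)] for each $b\in U'$, the measure $\omega_b=\frac12\Pi(\cdot,b)+g(\cdot,b)+\frac\delta sB_0$ has the same moments of orders $0,\dots,k$ as a multiple of $B_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinate $x=(a-(Q-1)s^2)/s$. The Gram matrix $(s^{-1}\sum_{a\in U}x^{i+j})_{0\le i,j\le k}$ is invertible for $s\ge k+1$, and it tends to the Hilbert matrix as $s\to\infty$. Its inverse is therefore bounded in terms of $k$.

For a finitely supported signed measure $\varphi$, let $\mathsf R\varphi$ be the signed measure on $U$ whose mass function is a polynomial of degree at most $k$ and whose moments of orders $0,\dots,k$ are those of $\varphi$. It depends linearly on these moments, and
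\[
|\mathsf R\varphi(a)|\le\frac{C_k}s\max_{0\le j\le k}\Big|\int x^j\,d\varphi\Big|.
\]
Define $\mathsf R'$ in the same way on $U'$. Put $\psi=\mathsf R'B_0$ and
\[
g(\cdot,b)=\delta\big(\psi(b)\,\mathsf RB_b-s^{-1}\mathsf RB_0\big),\qquad b\in U'.
\]
Then $g(\cdot,b)+\frac\delta sB_0$ has the moments of $\delta\psi(b)B_b$, which gives (iii).

The $j$th moment of $B_b$ is a polynomial of degree $j$ in $b$, and $\psi$ integrates such a polynomial to its value at $b=0$. So $\sum_b\psi(b)B_b$ has the moments of $B_0$. Applying $\mathsf R$ gives (ii).

For (i), both $|\psi|$ and $|\mathsf RB_0|$ are at most $C_k(Qs)^k/s$. For $b\in U'$, the variable $b-a$ is binomial under $B_b$, with mean in $[s^2,s^2+s]$. So the moments of $x$ are bounded, and $|\mathsf RB_b|\le C_k/s$. Thus $|g|\le C_k\delta(Qs)^k/s^2$. Under $\Pi$, the variables $a$ and $b-a$ are independent Poisson with means $(Q-1)s^2$ and $s^2$. On $U\times U'$ both are within one standard deviation of their means. Stirling's formula gives $\Pi\ge c/(s^2\sqrt Q)$ there, and (i) follows.
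\end{proof}

\subsection{Step 3: Building the Graph}

We state the reduction in a form that covers both families of networks. The laws used in our applications can be sampled to exponentially small error in polynomial time, and we ignore this error.

\begin{proposition}\label{prop:red}
Fix $\kappa>1$, $\beta>0$, and $Q,k,s$ as above with $k\ge\lfloor2\kappa\rfloor$. Let the weights be independent with law $\mu=\mu_n$ on $(0,\theta_{\max}]$. Suppose that for large $n$ there are $u,\tau$ with $2Lu<\tau$ such that
\begin{enumerate}
\item[(1)] $\bar h=n\mu([\tau,\infty))$ is asymptotic to a positive multiple of $n^{1/\kappa}$;
\item[(2)] $\mu\ge\beta(\sigma+\sigma_L)$, where $\sigma$ is a probability law on $[u,2u]$ and $\sigma_L$ is its image under multiplication by $L$;
\item[(3)] $nu\int_{\theta<\tau}\theta\,d\mu\le1$;
\item[(4)] $4Lu\theta_{\max}\bar h\le Qs^2$.
\end{enumerate}
Under Conjecture~\ref{conj}, every polynomial-time estimator facing at most $\bar h/Q$ outliers has asymptotic error at least $c(L,\beta)\,\delta$. If $Q=2^r$ and $k\ge\lfloor2r\kappa\rfloor$, the Boolean case of the conjecture suffices.
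\end{proposition}

The proof occupies this step and the next. Let $|\Gamma|=Q$. Given a large number $m$ of variables, take the least $n$ with $(Q-1)m\le\bar h/2-\bar h^{2/3}$. Then $(Q-1)m\sim\bar h/2$, $m\le\bar h/Q$ and $n=O(m^\kappa)$. The graph will contain $m$ \emph{groups} $\{j\}\times\Gamma$ of nodes, and its outliers will be the nodes $(j,x_j)$. We must generate it without knowing $x$.

\paragraph{Lists of neighbors.}
Let $\mathsf U_{a,b}$ be the following law on lists of $b$ grouped nodes. The entries lie in distinct uniform groups. A uniform set of $a$ positions holds uniform inliers of their groups, and the other positions hold the outliers. The law of the sublist of inliers depends only on $a$.

Let $\mathsf H$ be the law of a list of $\operatorname{Poisson}(Qs^2)$ independent uniform grouped nodes. For $b\in U'$, the groups of such a list are distinct with probability $1-o(1)$. Hence
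\[
\mathsf H=\mathsf H'+\tfrac12\sum_{b\in U'}\sum_a\Pi(a,b)\mathsf U_{a,b}
\]
for a nonnegative measure $\mathsf H'$. This measure does not depend on $x$, because $\sum_aB_b(a)\mathsf U_{a,b}$ is the uniform law on lists with distinct groups. Define
\[
\mathsf H_{\rm heavy}=\mathsf H+\sum_{a,b}g(a,b)\mathsf U_{a,b},\qquad
\mathsf H_{\rm light}=(1-\delta)\mathsf U_{0,0}+\frac\delta s\sum_{b\in U'}\mathsf U_{0,b}.
\]
By Lemma~\ref{lem:match}(i) and (ii), these are probability laws. By (ii), the sublist of inliers has the same law under $\mathsf H_{\rm heavy}$ as under $\mathsf H$. That is, each grouped inlier appears an independent $\operatorname{Poisson}(s^2/m)$ number of times. Under $\mathsf H_{\rm light}$ no inlier appears. Finally,
\begin{equation}\label{eq:mix}
\mathsf H_{\rm heavy}+\mathsf H_{\rm light}=\mathsf H'+(1-\delta)\mathsf U_{0,0}+\sum_{b\in U'}\sum_a\omega_b(a)\mathsf U_{a,b}.
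\end{equation}

After normalization, the $b$th term of the last sum is the law of a planted constraint. Its offset law $\cD_b$ draws $a$ in proportion to $\omega_b$ and puts uniform nonzero elements in $a$ uniform positions. This law has full support by (i). By (iii), any $j\le k$ given positions are all nonzero with probability
\[
\E\frac{a(a-1)\cdots(a-j+1)}{b(b-1)\cdots(b-j+1)}=(1-1/Q)^j.
\]
By inclusion--exclusion, $\cD_b$ is $k$-wise uniform.

The product $\cD=\bigotimes_{b\in U'}\cD_b$ is then a fixed $k$-wise uniform law of full support. A constraint for $\cD$ gives one for any $\cD_b$ by projection. So, by \eqref{eq:mix}, one planted constraint suffices to sample from $\frac12(\mathsf H_{\rm heavy}+\mathsf H_{\rm light})$ without knowing $x$.

\paragraph{Nodes.}
By (2), we can draw the $n$ pairs $(\theta_i,z_i)$ as follows. With probability $\beta$, a node is a \emph{candidate}. It receives a base weight $\vartheta_i\sim\sigma$ and a uniform \emph{type}, which is either heavy, $(L\vartheta_i,+1)$, or light, $(\vartheta_i,-1)$. Every other node receives its pair from the residual law. We draw everything except the types.

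Call a node a \emph{positive hub} if it has label $+1$ and weight at least $\tau$. Candidates are never positive hubs. Add $m$ more positive hubs, with independent weights from $\mu$ conditioned on $[\tau,\infty)$. Arrange $Qm$ randomly chosen positive hubs into the groups. There are enough of them with high probability, and otherwise we abort. Given their number, the weights of the positive hubs are independent and identically distributed. So for every $x$, deleting the nodes $(j,x_j)$ leaves $n$ nodes with the correct law, up to order.

\paragraph{Edges.}
Represent each entry of $A$ by a Poisson number of points with mean $\lambda(P_{ij})$. In the Poisson model $\lambda(y)=y$. In the Bernoulli model $\lambda(y)=-\log(1-y)$, and an edge is present if there is at least one point. By (4), pairs involving a candidate have $P_{ij}=o(1)$, so $\lambda(P_{ij})\le2P_{ij}$ for them.

Consider each pair formed by a candidate and a node $j$ that is either a candidate or an ungrouped non-candidate of label $+1$. Draw a $\operatorname{Poisson}(4Lu\bar\theta_j)$ number of \emph{potential points} for this pair, where $\bar\theta_j=2Lu$ for candidates and $\bar\theta_j=\theta_j$ otherwise. Call a candidate \emph{free} if it has no potential points. Draw the types of the other candidates, and thin the potential points to their correct means. Draw all remaining entries that involve no free candidate from the model, treating all grouped nodes alike.

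The types of the free candidates are still independent and uniform. It remains to join each free candidate $i$ to the negative non-candidates and to the grouped nodes. For a negative non-candidate $j$, both types have $P_{ij}=p\vartheta_i\theta_j$, so we can draw this entry. For each grouped node $v$, draw points with mean $\lambda(q\vartheta_i\theta_v)$. Then use a fresh constraint to draw a list from $\frac12(\mathsf H_{\rm heavy}+\mathsf H_{\rm light})$. Turn each entry $v$ of the list into a further point with probability
\[
\frac m{s^2}\big(\lambda(pL\vartheta_i\theta_v)-\lambda(q\vartheta_i\theta_v)\big),
\]
which is at most one by (4).

For the analysis, define the type of $i$ to be the mixture component that produced its list. A heavy node then has independent Poisson points with mean $\lambda(pL\vartheta_i\theta_v)$ at each grouped inlier $v$. A light node has mean $\lambda(q\vartheta_i\theta_v)$. Both are as the model prescribes. Apart from the event of aborting, the weights, labels and edges of the inliers therefore follow the DCSBM exactly. The conditional law of the remaining edges defines a legal adversary.

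\subsection{Step 4: Recovering the Assignment}

By (3), the expected number of potential points at a candidate is at most $8L^2+o(1)$. Here the ungrouped positive hubs contribute $o(1)$ by (4), since their expected number is $o(\bar h)$. Put $c_1=\beta e^{-8L^2}/3$. By Jensen's inequality, the expected number of free candidates is at least $(3c_1-o(1))n$. So with probability at least $c_1$ there are at least $c_1n$ of them.

Call a free candidate \emph{disguised} if it is light and its list is nonempty. This happens independently with probability $\delta/2$, and the first entry of the list is then $(j,x_j)$ for a uniform $j$. Suppose there are $c_1n$ free candidates. Since $n/m$ grows polynomially, with high probability every group contains the first entries of at least $c_1\delta n/(4m)$ disguised nodes.

Now suppose that a polynomial-time estimator has asymptotic error below $c_1^2\delta/80$. Run it on the shuffled graph and multiply its output by a random sign. By Markov's inequality, with probability at least $c_1/4-o(1)$ the events above hold and at most $c_1\delta n/40$ inliers are mislabeled.

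Let every free candidate with a nonempty list and estimated label $-1$ vote for its first entry. Let $(j,\widehat x_j)$ be the node with the most votes in group $j$. A correctly labeled candidate votes if and only if it is disguised. So $\widehat x_j\ne x_j$ requires at least $c_1\delta n/(4m)$ mislabeled candidates whose first entry is in group $j$. Hence $\widehat x$ is wrong in at most $m/10$ coordinates.

Recovering three quarters of every $x$ with probability bounded below contradicts the conjecture. Such recovery is impossible if $\cD$ is uniform, so some nontrivial character $\chi$ has $\E_{\cD}\chi\ne0$. Take a fresh constraint, subtract the corresponding coordinates of $\widehat x$ from its values, and apply $\chi$. For uniform constraints the mean is zero. For planted constraints it is $\E_{\cD}\chi$ times a bounded number of factors of modulus at least $\frac34-\frac14$, up to $o(1)$. Repeating the recovery and this test a constant number of times distinguishes the two cases. It uses $O(m^\kappa)$ constraints, and $\kappa<(k+1)/2$.

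For the Boolean statement, start from $m_0$ Boolean variables. Take $\Gamma=\mathbb Z_2^r$, and index the $m=m_0^r$ groups by $r$-tuples of variables, with $x_j$ the tuple of their values. In the definition of $\mathsf U_{a,b}$, require all $rb$ variables to be distinct. Then $\cD$ is a $k$-wise uniform law on bits, and the argument above recovers $x_j$ for a fraction $\frac9{10}-o(1)$ of the groups. For each variable, take a majority over the groups in which it comes first. This recovers a fraction $\frac45-o(1)$ of the variables from $O(m_0^{r\kappa})$ constraints, and $r\kappa<(k+1)/2$. Proposition~\ref{prop:red} follows. \qed

\subsection{Concluding the Proof}

\emph{Theorem~\ref{thm:gap}(c).} Let $\mu$ put mass $3h/(2n)$ at $\tau$ and split the rest equally between $u$ and $Lu$. With high probability the weights form a hub network. Condition (1) is clear, and (2) holds with $\beta=1/3$. Condition (3) holds because $nu^2=d\cdot nu/(\tau h)\to0$. Let $Q=2^r$ be the least power of two above $2/\varepsilon$, and let $s=\max(k+1,\lceil\sqrt{6Ld}\rceil)$. Then (4) holds, $\bar h/Q\le\lfloor\varepsilon h\rfloor$, and $\delta\ge c\,d^{-k/2}$. Take $k=\lfloor2\kappa\rfloor$ for the first claim and $k=\lfloor2r\kappa\rfloor$ for the second. \qed

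\medskip\noindent
\emph{Corollary~\ref{cor:pareto}(a).} Let $\Delta\to\infty$ with $\Delta(m+\log n)=o(n)$. By the law of large numbers, $uV_0\to d$ in probability. Since $t\ge\Delta/(\bar pV_0)$, we have $t/u\to\infty$. As $\E X_1<\infty$, it follows that $u\tV\to d$. So $t/u$ has order $\Delta$ and $\nu$ has order $n/\Delta$. Theorem~\ref{thm:upper} applies, and its terms $\nu$ and $mt/\min_i\theta_i$ are $o(n)$. The lower bound is \eqref{eq:lower} with $m=0$, since all but $o(n)$ weights are below $c_0$.

\medskip\noindent
\emph{Corollary~\ref{cor:pareto}(b).} Now $\E\theta_i\sim u^\alpha/(1-\alpha)$. So $h_0=nu^\alpha$ satisfies $uh_0\to(1-\alpha)d$, and it is asymptotic to a multiple of $n^{1/(1+\alpha)}$. Take $\Delta=2\bar pn\E\theta_i$. With high probability $1\le t\le3$, $d_i\ge d-o(1)$ and $h_0/4\le\nu=o(n)$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply Proposition~\ref{prop:red} with
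\[
\kappa=1+\alpha,\quad k=3,\quad \tau=d^{-1/(1-\alpha)},\quad Q=\lceil2\tau^{-\alpha}/\varepsilon\rceil,\quad s=\max(4,\lceil\sqrt{4Ld}\rceil).
\]
Here $\bar h=h_0\tau^{-\alpha}$, which gives (1), (4) and $\bar h/Q\le\varepsilon h_0/2$. For (2), let $\sigma$ be $\mu$ conditioned on $[u,2u]$, and take $\beta=L^{-\alpha}(1-2^{-\alpha})/2$. The left side of (3) is at most $(\alpha+o(1))d\tau^{1-\alpha}<1$. Since $Q$ and $s$ are polynomial in $d$, we get $\delta\ge c\,d^{-C}$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

In both edge models, $\E e^{\lambda A_{ij}}\le\exp(P_{ij}(e^\lambda-1))$ for every real $\lambda$.

\emph{The ideal vote.} Let $\lambda_0=\frac12\log L$ and $\eta'=\min(1,\eta J/(6\lambda_0))$. Let $\mathcal A$ be the set of inliers with $z_i\sum_jA_{ij}v_j^*\le3\eta'd_i$. By convexity, $e^{\pm\lambda_0y}-1\le y(e^{\pm\lambda_0}-1)$ for $y\in[0,1]$. Therefore
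\[
\log\E\exp\Big(-\lambda_0z_i\sum_jA_{ij}v_j^*\Big)\le-\theta_i\sum_{j\ne i}\tth_j\Big(J+\frac{p-q}2z_iz_j\Big)\le-(J-2\xi)d_i,
\]
where we used \eqref{eq:balance} and $t\le\xi\tV$. For $\xi\le\eta J/4$, Markov's inequality gives $\Prob(i\in\mathcal A)\le e^{-(1-\eta)Jd_i}$.

\emph{A uniform bound over sets of rows.} Set
\[
\lambda=16/\eta',\qquad B=e^\lambda+1,\qquad \gamma_0=\eta'/(8B),\qquad K'=16B/\eta'.
\]
Split the inlier block of $A$ into its two triangular parts $A^1$ and $A^2$, each of which has independent entries. Fix $r\in\{1,2\}$. For $T\subseteq I$ put $d(T)=\sum_{i\in T}d_i$ and
\[
X_j=\sum_{i\in T}A^r_{ij},\qquad \mu_j=\theta_j\theta(T),\qquad F(T)=\sum_j(X_j-B\mu_j-B)_+.
\]
The $X_j$ are independent. For $x,a\ge0$ we have $e^{\lambda(x-a)_+}\le1+(e^{\lambda x}-1)e^{-\lambda a}$. Hence
\[
\E e^{\lambda(X_j-B\mu_j-B)_+}\le1+\mu_je^\lambda\exp\big(\mu_je^\lambda-\lambda B(\mu_j+1)\big)\le1+\mu_je^{-\mu_j}\le e^{\min(\mu_j,1)}.
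\]
Separating the at most $\nu$ weights above $t$ gives $\sum_j\min(\mu_j,1)\le\nu+d(T)$. Let $Z_r=\max_T(\lambda F(T)-2d(T))$, which is nonnegative. Then
\[
\E e^{Z_r}\le\sum_Te^{\nu-d(T)}=e^\nu\prod_i(1+e^{-d_i}),\qquad\text{so}\qquad\E Z_r\le\nu+\sum_ie^{-d_i}.
\]

\emph{Perturbed votes.} Given $v$, let $a_j=|v_j-v_j^*|/2\in[0,1]$. Let $T$ be the set of inliers with $d_i\ge K'$ and $(A^ra)_i\ge\eta'd_i/2$. Then
\[
\frac{\eta'}2d(T)\le\sum_ja_jX_j\le B\theta(T)\theta(a)+B\|a\|_1+F(T)\le\frac{\eta'}4d(T)+B\|a\|_1+\frac{Z_r}\lambda.
\]
Since $d(T)\ge K'|T|$, this gives $|T|\le\frac14\|a\|_1+Z_r$.

An inlier that is counted in the lemma and is not in $\mathcal A$ has $(Aa)_i\ge\eta'd_i$. So it either has $d_i<K'$ or lies in one of the two sets $T$. The lemma follows with $Z=|\mathcal A|+Z_1+Z_2+\#\{i:d_i<K'\}$, because the last term is at most $e^{K'}\sum_ie^{-d_i}$ and $J<1$. \qed

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

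Condition on the labels. The entries of $\Xi$ are independent and centered, and $\E|\Xi_{ij}|^r\le Cd/h$ for $2\le r\le2\ell$. Using $v_j^2=1$, expand
\[
\langle\Xi_i,v\rangle^\ell=\sum_{|S|\le\ell}c_{i,S}\prod_{j\in S}v_j=\langle g_i,\phi(v)\rangle,
\]
where $g_{i,S}=h^{|S|/2}c_{i,S}$ and $\phi_S(v)=h^{-|S|/2}\prod_{j\in S}v_j$. The matrix $\pE\phi\phi^T$ is positive semidefinite. Its trace is $\sum_Sh^{-|S|}\le e^2$, since there are at most $2h$ hubs. So $\cN(\Xi)\le e^2\|\sum_ig_ig_i^T\|$, in operator norm.

The expectation $\E c_{i,S}c_{i,S'}$ is a sum over $2\ell$-tuples of hubs. In a nonzero term every index occurs at least twice. So the term has $r\le\ell$ distinct indices, and these include $S\cup S'$. There are at most $Ch^{r-|S\cup S'|}$ such terms, each of size at most $C(d/h)^r$. Therefore
\[
|\E g_{i,S}g_{i,S'}|\le Cd^\ell h^{(|S|+|S'|)/2-|S\cup S'|},
\]
and consequently
\[
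\sum_{S'}|\E g_{i,S}g_{i,S'}|\,h^{-|S'|/2}\le Cd^\ell h^{-|S|/2}\sum_{S'}h^{-|S'\setminus S|}\le Cd^\ell h^{-|S|/2}.
\]
Schur's test with weights $h^{-|S|/2}$ gives $\|\E g_ig_i^T\|\le Cd^\ell$.

As $d$ is fixed, with high probability every row has $\|\Xi_i\|_1\le\log n$. For such a row, $\|g_i\|^2\le h^\ell(\log n)^{2\ell}\le n^{1-c}$, because $\ell<\kappa$. Replace $g_i$ by zero for the other rows, which only decreases $\E g_ig_i^T$. We now use the matrix Chernoff inequality \cite{Tropp}: if independent positive semidefinite matrices of dimension $n_0$ have norms at most $R_0$, and their expected sum has norm at most $\mu_0$, then their sum has norm at most $e^2\mu_0$ except with probability $n_0e^{-\mu_0/R_0}$. Taking $n_0=O(h^\ell)$, $R_0=n^{1-c}$ and $\mu_0=Cnd^\ell$ completes the proof. \qed

\end{document}
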